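# Building Steiner Trees with Incomplete Knowledge of the Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

*In the maybecast problem, each client of an undirected network fixes a path to a root. Clients then become active independently, and we pay for the union of their paths. We ask what it costs to know only that the vector of activation probabilities lies in a given family. The answer depends on the family's* breadth*, the largest number of its vectors none of which is dominated by the sum of the others.*

*For a family of breadth $k$, we choose paths at random so that, under each vector of the family, the expected cost is $O(\log(1+k))$ times that of an optimal Steiner tree on the active clients. This is tight for every family, in the worst case over networks and nonnegative linear placements of its demands. We deduce that knowing only the* order *of $N$ clients' probabilities gives a worst-case ratio of $\Theta(\log\log N)$, achievable in polynomial time, against $\Theta(\log N)$ for knowing nothing. Our paths need not form a tree.*

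## 1. Introduction

A network that serves a data item from one source often has to choose its routes before anyone asks for the item. Karger and Minkoff [15] modeled this as the *maybecast* problem. Every client fixes a path to the source and later requests the item with a known probability. An edge is paid for once if any request uses it. They gave a constant-factor approximation and asked whether less global information would do.

Two cases are understood. If the probabilities are known up to a common factor, a constant ratio is still possible. If nothing is known, the best ratio of a randomized scheme for $N$ clients is $\Theta(\log N)$.

A designer's knowledge usually lies in between. She may know which clients are busier than which, but not by how much. She may know that demand is a mixture of a few patterns, or she may have rough estimates. In each case she knows a *family* that contains the true probabilities. Which property of the family determines how well she can route?

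### 1.1. Overview of Results

We show that the property is breadth. Every family of breadth $k$ admits a random choice of paths with ratio $O(\log(1+k))$ (Corollary 5.2). The benchmark is the Steiner tree chosen after the active clients are revealed, and the guarantee holds in expectation for each vector of the family. Conversely, every family of breadth $k$ can be placed on a network so that ratio $\Omega(\log(1+k))$ is unavoidable (Theorem 2.2).

The construction takes polynomial time when the family is an explicit list. It also takes polynomial time in the following cases (Corollary 5.3).

| What is known | Ratio from earlier work | Optimal worst-case ratio |
|---|---|---|
| The order of the probabilities | $O(\log N)$ | $\Theta(\log\log N)$ |
| $k$ classes of clients, each with an unknown multiplier | $O(\min\{k,\log N\})$ | $\Theta(\log k)$ |
| Relative probabilities, to within a factor $K$ | $O(\min\{K,\log N\})$ | $\Theta(\log K)$ |

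In these three cases the same paths achieve the same upper bounds for single-sink buy-at-bulk with an unknown concave cost function (Corollary 5.4).

The upper bound has two parts. First, all vectors of optimal cost at most $t$ can share one core of length $O(kt)$. Buying that core would lose a factor $k$, and we do not know $t$. So we route through the cores for all values of $t$ at once, in such a way that a core $k$ times too long loses only a factor $\log k$.

### 1.2. Related Work

The closest result is that of Goel and Post [8], who find one tree that is near-optimal for every concave cost function. This handles the multiples of a single vector, a family of breadth one, and does so deterministically. For known probabilities, constant ratios against the Steiner tree of the active clients appear in Garg et al. [6].

For unrestricted probabilities, tree embeddings [4] give $O(\log N)$, and the diamond graphs of Imase and Waxman [13] give the matching lower bound. Deterministic polylogarithmic ratios are also known [2, 10]. The middle column of the table uses either [4] or [8], the latter applied to each class or to the estimates.

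Hayrapetyan, Swamy and Tardos [12] study maybecast under a known correlated distribution. Online Steiner tree algorithms can exploit samples or limited correlation [1, 5], but they see earlier requests before they route a new one.

We borrow several tools.

- Lemma 3.1 is standard filtering and moat packing [9, 17].
- Breadth is a real-valued relative of the breadth of a semilattice and of the star number in active learning [11]. The symmetry argument in Lemma 3.3 is that of the sampling lemma [7].
- Lemma 3.4 adapts stable lotteries and approximately stable committees from social choice [3, 14]. Up to constants, its existence statement follows from [14]. Our proof gives a polynomial algorithm.
- Our random waypoints use exponential shifts, as in [16].

## 2. Preliminaries

In this section we define the problem and the breadth of a family, and we prove the lower bounds.

### 2.1. Problem Statement

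**Input:** A connected undirected graph $G=(V,E)$ with positive edge lengths $l_e$, a root $o$, a set of $N$ other vertices called clients, and a family $\mathcal P$ of nonnegative *rate vectors* supported on the clients. Under $p\in\mathcal P$, client $v$ is active with probability $\min\{1,p_v\}$, independently of the others.

**Output:** A random *path system*, that is, one path from each client to $o$, chosen without knowledge of $p$ or of the active set.

For a set $S$ of clients, let $\mathrm{cost}(S)$ be the length of the union of their paths. Let $\mathrm{St}(S)$ be the length of a shortest tree containing $S\cup\{o\}$. Put $\mathrm{OPT}(p)=\mathbb E\,\mathrm{St}(S)$, where $S$ is the active set under $p$. The output has *ratio* $\alpha$ if $\mathbb E\,\mathrm{cost}(S)\le\alpha\,\mathrm{OPT}(p)$ for every $p\in\mathcal P$.

We write $d$ for distance in $G$, $B(x,s)$ for the set of vertices within distance $s$ of $x$, and $\mathrm{mst}(H)$ for the length of a minimum spanning tree of the metric $(H,d)$. For a vector $f$, $f(U)$ is the sum of its entries on $U$. All hidden constants are absolute.

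### 2.2. Breadth

A finite set of nonnegative vectors is *irredundant* if none of them is coordinatewise at most the sum of the others. The *breadth* of a family is the largest size of an irredundant subset.

Each member of an irredundant set has a *private coordinate*, where it exceeds the sum of the others. These coordinates give a strictly diagonally dominant square matrix, so breadth is at most the dimension of the linear span. It can be much smaller. A union of $k$ *chains*, meaning sets totally ordered by $\le$, has breadth at most $k$.

Applying a nonnegative matrix cannot increase breadth. Neither can truncating all entries at $1$.

### 2.3. Hard instances

The diamond graph of depth $h$ starts as an edge of length $1$ with one end at $o$. In each of $h$ steps, every edge is replaced by two parallel paths, each made of two edges of half the length. A replacement made in step $i$, together with everything later inserted into it, is a *level-$i$ diamond*. It has two sides, each with a midpoint. The graph has at most $4^h$ vertices, all within distance $1$ of $o$.

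For $\beta\in\{0,1\}^h$, let $P_\beta$ be the end-to-end path that takes side $\beta_i$ in each level-$i$ diamond it meets. It has length $1$ and $2^h$ non-root vertices.

**Lemma 2.1.** *Let $\beta$ be uniform. Suppose that for each $i<h$, given $\beta_1,\dots,\beta_i$, each level-$i$ midpoint of $P_\beta$ uses a path to $o$ with probability at least $q$, and that this event and the path are independent of $\beta_{i+1}$. Then the union of the paths used has expected length at least $q(h-1)/4$.*

*Proof.* We may take the paths to be simple. The path from a level-$i$ midpoint begins by crossing an adjacent level-$(i+1)$ diamond along one side, which takes length at least $2^{-i}$. With probability $1/2$ this is the side that $P_\beta$ avoids. Different midpoints cross different diamonds, and the avoided sides of the diamonds on $P_\beta$ are edge-disjoint. Level $i$ has $2^{i-1}$ midpoints on $P_\beta$, so it contributes at least $q/4$. □

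Think of a family $\mathcal A$ as listing the possible rates of several types of user. A nonnegative matrix $M$ says how much of each type is placed at each client, which gives the family $M\mathcal A$.

**Theorem 2.2.** *For every family $\mathcal A$ of breadth $k\ge1$, there are a network and a nonnegative matrix $M$ such that every random path system has ratio $\Omega(\log(1+k))$ on $M\mathcal A$.*

*Proof.* Ratios are at least $1$, so assume $k\ge64$. Take irredundant $a^1,\dots,a^k$ with private coordinates $x_1,\dots,x_k$, and put $f_i(a)=a_{x_i}/a^i_{x_i}$. Then $f_i(a^i)=1$ and $\sum_{j\ne i}f_i(a^j)<1$.

Let $m=2^h$ be the largest power of two with $m^3\le k$. For a random $m$-subset $J$ of the indices,
$$\mathbb E\sum_{i\ne j\in J}f_i(a^j)\le\frac{m(m-1)}{k-1}\le\frac1m.$$
Fix a $J$ for which the sum is at most $1/m$, and identify it with $\{0,1\}^h$. On the non-root vertices of the diamond graph, put
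$$(Ma)_v=\sum_{\beta:\,v\in P_\beta}f_\beta(a).$$

Under $Ma^\beta$, every client on $P_\beta$ is active. The other clients have total rate at most $m\cdot(1/m)=1$, so $\mathrm{OPT}\le2$. By Lemma 2.1, any path system costs at least $(h-1)/4$ on average over $\beta$. □

**Theorem 2.3.** *For every large $N$ there is a network with $N$ clients on which the family $\{p:p_1\ge\dots\ge p_N\ge0\}$ forces ratio $\Omega(\log\log N)$.*

*Proof.* Let $v_1,\dots,v_n$ be the non-root vertices of the deepest diamond graph with $2n^n\le N$. Its depth is $h=\Omega(\log\log N)$. Attach a block of $n^s$ clients to $v_s$ by edges of length $1/N$. Order the blocks by $s$, and pad the end of the order with clients of rate zero.

Given $\beta$, the clients of block $s$ get rate $n^{-s}$ if $v_s\in P_\beta$, and $n^{-s-1}$ otherwise. These rates are nonincreasing. The blocks off $P_\beta$ have total rate at most $1$, so $\mathrm{OPT}\le3$.

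A block on $P_\beta$ has an active client with probability at least $1-1/e$. Apply Lemma 2.1 to the path of the first active client in each such block. □

## 3. Tools for the Solution

In this section we build *cores*, by which we mean vertex sets that contain the root. From now on all edge lengths are at least $1$, by scaling. For $z\in\mathbb R_{\ge0}^E$ put $|z|=\sum_e l_ez_e$, and let $\delta(U)$ be the set of edges leaving $U$.

### 3.1. A core from radii

Given radii $\rho(x)\ge0$, start with $H=\{o\}$ and scan the vertices in order of nondecreasing radius. Add $x$ if $d(x,H)>4\rho(x)$. Call the result $H(\rho)$. Every $x$ is within $4\rho(x)$ of it.

**Lemma 3.1.** *Suppose $z(\delta(U))\ge\alpha$ whenever $o\notin U$ and $U$ contains some ball $B(x,\rho(x))$. Then $\mathrm{mst}(H(\rho))\le4|z|/\alpha$.*

*Proof.* At time $t$, join the members of $H=H(\rho)$ that are at distance at most $2t$. By Kruskal's algorithm, the pairs $(t,\Gamma)$, where $\Gamma$ is a component without $o$, have total measure $\mathrm{mst}(H)/2$. At each time, the sets $U_\Gamma=\{u:d(u,\Gamma)\le t\}$ of the different components are disjoint.

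Every $c\in H\setminus\{o\}$ is farther than $4\rho(c)$ from the rest of $H$. So it remains a singleton until time $2\rho(c)$, and its set contains $B(c,\rho(c))$ from time $\rho(c)$ on. Hence the pairs with $z(\delta(U_\Gamma))\ge\alpha$ have measure at least $\mathrm{mst}(H)/4$.

Consider an edge $e=uv$, and let $a=d(u,H)$ and $b=d(v,H)$. Its ends first enter sets at times $a$ and $b$. They lie in the same set from time $t^*=(a+b+l_e)/2$ on. So $e$ is cut by pairs of measure at most $(t^*-a)+(t^*-b)=l_e$. Summing with weights $z_e$ gives the lemma. □

### 3.2. One core for many vectors

The *gathering radius* $g_p(x)$ is the least $s$ such that $o\in B(x,s)$ or $p(B(x,s))\ge1/2$. It can only decrease when $p$ increases.

**Lemma 3.2.** *If $p\in[0,1]^V$, then $\sum_vp_vg_p(v)\le4\,\mathrm{OPT}(p)$.*

*Proof.* With probability at least $p_v/2$, the vertex $v$ is active and no other active vertex is closer to it than $g_p(v)$. The open balls of radius $g_p(v)/2$ around such vertices, taken along the edges of $G$, are disjoint. Each contains length at least $g_p(v)/2$ of the Steiner tree. □

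The next lemma is the only place where the upper bound uses breadth.

**Lemma 3.3.** *Let $\mathcal Q\subseteq[0,1]^V$ have breadth at most $k$, where $k\ge1$, and suppose $\mathrm{OPT}(q)\le t$ for all $q\in\mathcal Q$. Let $u$ be the coordinatewise supremum of $\mathcal Q$ (zero if $\mathcal Q$ is empty). Then $\mathrm{mst}(H(g_{\gamma u}))=O(\gamma kt)$ for every $\gamma\ge1$.*

*Proof.* Assume $u\ne0$, since otherwise the core is $\{o\}$. Choose a finite $\mathcal Q'\subseteq\mathcal Q$ that contains, for each $v$, a vector with $q_v\ge u_v/2$.

Draw $2k$ vectors independently from any distribution on $\mathcal Q'$. Those not dominated by the sum of the other $2k-1$ form an irredundant set, so there are at most $k$ of them. By symmetry, the last vector is dominated by the sum of the others with probability at least $1/2$. By the minimax theorem, there is therefore a random list of $2k-1$ members of $\mathcal Q'$ whose sum $\sigma$ satisfies
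$$\Pr[\sigma\ge q]\ge1/2\qquad\text{for every }q\in\mathcal Q'.$$
In particular, $\Pr[\sigma_v\ge u_v/2]\ge1/2$ for every $v$.

Draw an independent active set from each vector of the list. Let $z_e$ be the probability that $e$ belongs to one of their optimal trees. Then $|z|\le2kt$.

Suppose $U$ avoids $o$ and contains $B(x,g_{\gamma u}(x))$, so that $u(U)\ge1/(2\gamma)$. The vertices of $U$ with $\sigma_v\ge u_v/2$ carry at least half of $u(U)$ in expectation. So they carry at least a quarter with probability at least $1/3$. In that event $\sigma(U)\ge1/(16\gamma)$, and some active set meets $U$ with probability at least $1-e^{-1/(16\gamma)}$. Lemma 3.1 thus applies with $\alpha=\Omega(1/\gamma)$. □

Taking $\mathcal Q=\{p\}$ and using Lemma 3.2, we obtain an efficiently computable estimate of the optimum:
$$\mathrm{OPT}(p)\le Z(p):=\mathrm{mst}(H(g_p))+4\sum_vp_vg_p(v)=O(\mathrm{OPT}(p)).\tag{1}$$

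### 3.3. A stable core

Regard the vertices as weighted voters who want the core to pass near them. We can choose a core so that only a few voters much prefer any given short tree.

**Lemma 3.4.** *Given weights $\eta\in\mathbb R_{\ge0}^V$ and a budget $\beta>0$, we can find in polynomial time a core $H$ with $\mathrm{mst}(H)\le8\beta$ such that, for every $S\subseteq V$,*
$$\eta\{x:4d(x,S)<d(x,H)\}\le2\eta(V)\,\mathrm{St}(S)/\beta.$$

*Proof.* A *fractional tree* consists of $z\in[0,1]^E$ and, for each $x$, the law of a random radius $R_x\in\{d(x,u):u\in V\}$. We require
$$z(\delta(U))\ge\Pr[R_x\le s]\qquad\text{whenever }B(x,s)\subseteq U\not\ni o.$$
Fractional trees form a polytope, which has a polynomial-size description by flows.

A defender picks $(z,R)$ with $|z|\le\beta$. An attacker picks any $(z',R')$ and receives
$$\sum_x\eta(x)\Pr[R'_x<R_x]-\eta(V)|z'|/\beta,$$
where the radii are drawn independently. This payoff is affine in each player's choice.

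Every attack has a reply with payoff at most zero. Put $a=|z'|/\beta$. If $a=0$ or $a\ge1$, take $z=0$ and $R_x=d(x,o)$. Otherwise take $z=\min\{1,z'/a\}$, and let $R_x$ be the least $s$ with $\Pr[R'_x\le s]\ge a$. This reply is feasible, and $\Pr[R'_x<R_x]<a$.

By the minimax theorem, one defense holds every attack to at most zero, and linear programming finds it. Let $\rho(x)$ be the least $s$ with $\Pr[R_x\le s]\ge1/2$, and let $H=H(\rho)$. Lemma 3.1 gives $\mathrm{mst}(H)\le8\beta$.

Now attack with the optimal tree of $S$ and the radii $R'_x=d(x,S\cup\{o\})$. If $4d(x,S)<d(x,H)$, then $R'_x<\rho(x)$, so $\Pr[R'_x<R_x]\ge1/2$. The stated inequality follows. □

## 4. A layered routing problem

In this section there are no activation probabilities. We are given a core for every budget, and we want one path system that makes good use of all of them.

**Theorem 4.1.** *Let $L\ge1$ be an integer. For $i\in\mathbb Z$, let $C_i$ be a core with $\mathrm{mst}(C_i)<2^i$. There is a random path system such that, for every set $S$ and every integer $j$,*
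$$\mathbb E\,\mathrm{cost}(S)=O\Big(L\cdot\mathrm{St}(S)+L\sum_{v\in S}d(v,C_j)+2^{j-L/2}\Big).$$
*It can be sampled in time polynomial in $L$ and the size of the network. Only the cores with $1<2^i<\mathrm{mst}(V)$ are read.*

We first enlarge the cores into layers, each stable with respect to the longer ones. A client then moves toward shorter and shorter layers, in rounds of increasing scale. While the next layers are far away, it walks along its current layer, and stability pays for the walk. When many layers come into view at once, it passes them by way of random waypoints. Where there are too many waypoints for this to be cheap, it moves to a common center, which those waypoints pay for.

### 4.1. The layers

Let $I$ be the least positive integer with $2^I\ge\mathrm{mst}(V)$. Put $F_I=V$, and put $F_i=\{o\}=C_i$ for $i\le0$.

Once $F_i$ is defined, take a tour of it of length at most $2\,\mathrm{mst}(F_i)$. Let $\mu_i(x)$ be the distance from $x\in F_i$ to its successor on the tour, and let $\mu_i$ vanish off $F_i$. For $i=I-1,\dots,1$, let $F_i$ be the union of $C_i$ and the core that Lemma 3.4 gives for
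$$\beta=2^i,\qquad\eta_i=\sum_{i'>i}4^{i-i'}\mu_{i'}.$$
Then $\mu_i(V)\le18\cdot2^i$, and hence $\eta_i(V)\le18\cdot2^i$. Define
$$\mu=\sum_{i=1}^I4^{-i}\mu_i,\qquad D_i(x)=\min_{i'\le i}d(x,F_{i'}),\qquad\omega_i(x)=\min_{1\le m\le L}\frac{D_{i-m}(x)}{m^2}.$$
Both $D_i$ and $\omega_i$ are $1$-Lipschitz in $x$ and nonincreasing in $i\le I$.

For the analysis, fix $S$ and $j$. We may assume that $S$ contains a non-root vertex, so $\mathrm{St}(S)\ge1$. We prove the theorem with $D_j(v)$ in place of $d(v,C_j)$ and for $j\le I$. This suffices because $D_j(v)\le d(v,C_j)$ and $D_I=0$.

Let $U_i=\{x:4d(x,S)<D_i(x)\}$. This set misses every layer of index at most $i$. For $1\le i<I$, Lemma 3.4 therefore gives
$$4^i\mu(U_i)=\eta_i(U_i)\le36\min\{\mathrm{St}(S),2^i\}.$$
The same bound on $4^i\mu(U_i)$ holds for $i\le0$ because $\mu(V)\le18$, and $U_I$ is empty. Thus
$$\sum_{i\le j}4^i\mu(U_i)=O\big(L\cdot\mathrm{St}(S)+2^{j-L}\big).\tag{2}$$

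### 4.2. The routing algorithm

**Segments.** Starting at $o$, cut the tour of each $F_i$ into segments. A segment consists of its *head* $h$ and the following vertices that are within $\omega_i(h)/16$ of $h$ along the tour. The next vertex heads a new segment. Since $\omega_i(h)\le d(h,o)$, every segment has $\mu_i$-weight at least $\omega_i(h)/16$.

**Scales.** A *scale* is an integer power of $256$. At scale $r$, a vertex $b$ is

- *home* if $d(b,o)\le2r$;
- *quiet* if it is not home and some $i$ has $D_i(b)\le2r$ and $\omega_i(b)>100r$;
- *busy* otherwise.

For busy $b$, define its *level* $\ell=\ell(b,r)=\min\{i:D_i(b)\le r\}$. Let $\lambda=\lambda(b,r)$ be the least power of two that is at least $100\sqrt{r/\omega_\ell(b)}$. Give $b$ the weight
$$w_r(b)=4^{-\ell}\lambda^{-4}.$$
Since $r/L^2<\omega_\ell(b)\le100r$, we have $16\le\lambda\le200L$. Levels do not increase with the scale. So if $b$ is also busy at scale $256r$, then $\lambda(b,256r)\le16\lambda(b,r)$.

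**Waypoints.** Scan the busy vertices in order of nonincreasing weight, and keep each one that is farther than $6r$ from all those kept before. Call the resulting set $W_r$. Every busy $b$ is within $6r$ of a member of $W_r$ of at least its own weight.

For each scale $r$, each power of two $\kappa\in[16,3200L]$ and each $y\in W_r$, draw an independent exponential variable $\tau_{r,\kappa,y}$ of rate $w_r(y)$. For busy $b$, let
$$y_{r,\kappa}(b)=\operatorname*{arg\,min}_{y\in W_r\cap B(b,20r)}\ \tau_{r,\kappa,y}\,e^{\kappa d(b,y)/r}.$$

**Centers.** A busy vertex $b$ is *$\kappa$-light* if
$$w_r(W_r\cap B(b,32r))\le e^\kappa w_r(b).$$
It is *light* if it is $\lambda(b,r)$-light, and *heavy* otherwise. Scan the heavy vertices in order of nondecreasing level, and keep each one that is farther than $64r$ from all those kept before. These are the *centers* of scale $r$.

> **ROUTING ALGORITHM** for a client $v$
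>
> Maintain a position $x$, a *base* $b$ and a scale $r$. Start with $x=b=v$ and the largest scale below $1/(100L^2)$. In each round, apply the rule that fits $b$ at scale $r$.
>
> 1. **Home.** Hop to $o$ and stop.
> 2. **Quiet, with layer $i$.** Hop to the vertex of $F_i$ nearest to $x$, and walk back along its segment to the head $h$. Set $b=h$, and let $r$ be the least scale that is at least $\omega_i(h)/4$.
> 3. **Heavy.** Hop to the center $c\in B(x,65r)$ of least level. Set $b=c$ and multiply $r$ by $256$.
> 4. **Light.** If the base was set in the previous round, hop to $y_{r,\lambda(b,r)}(b)$. Otherwise hop through the points $y_{r,\kappa}(b)$, starting with $\kappa=16\lambda(b,r/256)$ and halving $\kappa$ down to $\lambda(b,r)$. Multiply $r$ by $256$.

Ties are broken by a fixed order. Hops and tour steps follow fixed shortest paths of $G$, and cycles are removed at the end. In the first round $v$ is quiet with the first layer that contains it, so its first hop has length zero.

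**Lemma 4.2.** *When a round of scale $r$ starts, $x$ and $b$ are within $r/2$ of $v$, and every hop of the round has length $O(r)$. Moreover:*

1. *In Rules 1–3, the end of the hop is determined by the rule, $x$ and $r$.*
2. *In Rule 2, put $a=\omega_i(h)/16$. Then $d(v,h)\le2a$, and the new scale lies in $[4a,1024a)$ and exceeds $r$.*
3. *In Rule 3, the center exists, $\ell(c,r)\le\ell(b,r)$ and $d(v,c)\le66r$.*

*Proof.* We use induction on the rounds, so $d(x,b)\le r$.

In Rule 2, $D_i(b)\le2r$ and $D_{i-1}(b)>100r$. So $i$ is the least index with $D_i(x)\le3r$, and the hop ends at a vertex $u\in F_i$ within $3r$ of $x$. Since $d(u,h)\le a$, we get $17a\ge\omega_i(u)>96r$. Thus $a>5r$ and $d(v,h)\le3.5r+a\le2a$. This is at most half the new scale.

In Rule 3, the scan leaves a center within $64r$ of $b$ whose level is at most that of $b$. This center lies in $B(x,65r)$. Rules 3 and 4 both stay within $66r$ of $v$, which is less than half the new scale. □

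The scale increases in every round, so the algorithm stops after polynomially many rounds.

### 4.3. Counting waypoints and hops

We first show that each waypoint owns a piece of some tour, and that a piece is owned at few scales.

**Lemma 4.3.** *For every integer $n$ and every $U\subseteq V$,*
$$\sum_r r\cdot|\{y\in W_r:\ell(y,r)\le n\}|=O(L^42^n),\tag{3}$$
$$\sum_r r\cdot w_r\{y\in W_r:B(y,3r)\subseteq U\}=O(\mu(U)).\tag{4}$$

*Proof.* Put $\sigma_{i,r}(x)=\mu_i(x)\min\{\omega_i(x)/r,\ r/\omega_i(x)\}$, which is zero if $\omega_i(x)=0$. Summing two geometric series gives $\sum_r\sigma_{i,r}\le3\mu_i$.

Let $y\in W_r$ have parameters $\ell$ and $\lambda$. We claim that for some $s\ge0$,
$$r\le16\lambda^4(s+1)^4\,\sigma_{\ell-s,r}(B(y,3r)).\tag{5}$$

We have $D_\ell(y)\le r$, $D_0(y)>2r$ and $\sum_{s\ge0}1/(2(s+1)^2)<1$. So there is a least $s\ge0$ for which $i=\ell-s$ satisfies
$$D_{i-1}(y)-D_i(y)\ge\frac r{2(s+1)^2}.$$
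For this $s$ we have $i\ge1$ and $D_i(y)\le2r$, and some $x\in F_i$ has $d(y,x)=D_i(y)$.

Since $\omega_i(y)\ge\omega_\ell(y)\ge10^4r/\lambda^2$, every $1\le m\le L$ satisfies
$$D_{i-m}(x)\ge\max\Big\{\frac r{2(s+1)^2},\ \frac{10^4rm^2}{\lambda^2}-2r\Big\}.$$
Use the first term for $m\le\lambda$ and the second for $m>\lambda$. This gives $\omega_i(x)\ge2a$, where $a=r/(4\lambda^2(s+1)^2)\le r/1024$.

As $y$ is not quiet, $\omega_i(y)\le100r$. So $a\le\omega_i\le103r$ throughout $B(x,a)\subseteq B(y,3r)$. This ball misses $o$, so the tour leaves it and $\mu_i(B(x,a))\ge a$. Hence $\sigma_{i,r}(B(y,3r))\ge a^2/r$, which is (5).

At each scale, the balls $B(y,3r)$ with $y\in W_r$ are disjoint. By (5), the left side of (3) is therefore $O\big(L^4\sum_{i\le n}(n-i+1)^42^i\big)=O(L^42^n)$. Also by (5),
$$r\,w_r(y)\le16(s+1)^44^{-s}\cdot4^{-i}\sigma_{i,r}(B(y,3r)).$$
The first factor is bounded, and summing gives (4). □

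Next, nearby bases choose few different waypoints.

**Lemma 4.4.** *Let $Y$ be a fixed set of vertices that are $\kappa$-light at scale $r$, with diameter at most $t\le12r$. Then $\mathbb E\,|y_{r,\kappa}(Y)|\le2e^{2\kappa t/r}$.*

*Proof.* Fix $b_0\in Y$. Every member of $J=W_r\cap B(b_0,8r)$ is a candidate for every $b\in Y$. All candidates lie in $J'=W_r\cap B(b_0,32r)$.

The variables $\xi_y=\tau_{r,\kappa,y}e^{\kappa d(b_0,y)/r}$ are independent exponentials with rates $f(y)=w_r(y)e^{-\kappa d(b_0,y)/r}$. The construction of $W_r$ gives $f(J)\ge e^{-6\kappa}w_r(b_0)$. Lightness gives $f(J'\setminus J)\le e^{-7\kappa}w_r(b_0)$. So $f(J')\le2f(J)$.

Put $\alpha=e^{2\kappa t/r}$. If some $b\in Y$ chooses $y$, then $\xi_y\le\alpha\xi_{y'}$ for all $y'\in J\setminus\{y\}$. This has probability
$$\frac{\alpha f(y)}{\alpha f(y)+f(J\setminus\{y\})}\le\frac{\alpha f(y)}{f(J)}.$$
Sum over $y\in J'$. □

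A *hub* is a base $b$ set by Rule 2 or 3, together with the scale $r_b$ of the next round. Its *stage* consists of the hops that follow, up to and including the next hop made by Rule 1, 2 or 3. All clients that reach a hub follow the same stage.

The first round of a stage has one hop. Any later hop is made in a round of some scale $256r$, where $r\ge r_b$ and $b$ is light at scale $r$. It has one of the forms
$$y_{r,\kappa}(b)\to y_{256r,16\kappa}(b),\qquad y_{256r,\kappa}(b)\to y_{256r,\kappa/2}(b),\qquad y_{r,\kappa}(b)\to u.$$
Here $u$ is one of three vertices determined by $r$ and the start of the hop. We say that such a hop has *class* $(r,\kappa)$. It has length $O(r)$, and $16\le\kappa\le16\lambda(b,r)$. A client makes at most two hops of each class.

Whenever the algorithm visits $y_{r',\kappa'}(b)$, the base is $\kappa'$-light at scale $r'$. Different pairs $(r',\kappa')$ use independent variables. So we may multiply the bounds of Lemma 4.4 for the two ends of a hop.

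**Corollary 4.5.** *Let $Y$ be a fixed set of diameter at most $t\le12r$. The expected number of distinct hops of class $(r,\kappa)$ made with a base in $Y$ is $O(e^{3\kappa t/r})$.*

### 4.4. Cost of the paths

We now prove Theorem 4.1. The *overhead* of a hub consists of the walks that lead to it, the first hop of its stage, and the hops of its stage whose class has $r\le\kappa r_b$.

Put $\rho_v=512D_j(v)$. A hub on the path of $v\in S$ is *early* for $v$ if $r_b\le\rho_v$, and *late* otherwise. Every piece of that path is of one of three kinds:

- **(A)** overhead of an early hub, or a hop whose class has $r\le\kappa\rho_v$;
- **(B)** overhead of a late hub;
- **(C)** a hop whose class has $r>\kappa\max\{r_b,\rho_v\}$.

**Lemma 4.6.** *The pieces of kind (A) on the path of $v$ have total length $O(L\,D_j(v))$.*

*Proof.* The walk to a hub and its first hop have length $O(r_b)$. The scales $r_b$ along a path are distinct, so over the early hubs these lengths sum to $O(\rho_v)$. All other pieces of kind (A) are hops with $r\le\kappa\rho_v$. For each $\kappa$ they have total length $O(\kappa\rho_v)$. Sum over the powers of two $\kappa\le3200L$. □

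**Lemma 4.7.** *The union of all pieces of kind (B) has length $O(L\cdot\mathrm{St}(S)+L^62^{j-L})$.*

*Proof.* Consider one hub, and suppose that $\omega_{\ell(b,r)}(b)\ge\theta$ at every scale $r\ge r_b$ at which $b$ is busy. A hop of its stage has $\kappa\le3200\sqrt{r/\theta}$. If also $r\le\kappa r_b$, then $\kappa=O(r_b/\theta)$. Summing as in Lemma 4.6 shows that the overhead has length
$$O\big(r_b(1+r_b/\theta)\big).\tag{6}$$

*Heads.* Let the hub be a head $h$ of layer $i$ that is late for $v\in S$, and put $a=\omega_i(h)/16$. We can take $\theta=16a$, so the overhead is $O(a)$.

By Lemma 4.2, $D_{i-1}(v)\ge14a$. If $i>j$, this would give $\rho_v>1024a>r_b$, and the hub would be early. So $i\le j$.

Every vertex $z$ of the segment has $d(z,v)\le3a$ and $D_{i-1}(z)\ge15a$. The segment therefore lies in $U_{i-1}$, and its $\mu_i$-weight is at least $a$. The late heads thus cost $O\big(\sum_{i\le j}\mu_i(U_{i-1})\big)$ in all. Since $\mu_i\le4^i\mu$, this is bounded by (2).

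*Centers.* Let the hub be a center $c$ of scale $r$ that is late for $v\in S$. Write $\ell=\ell(c,r)$ and $\lambda=\lambda(c,r)$. We can take $\theta=10^4r/\lambda^2$ in (6), so the overhead is $O(\lambda^2r)$.

Lateness gives $D_j(v)<r/2$. So the previous base had level at most $j$, and $\ell\le j$ by Lemma 4.2.

Put $W(c)=W_r\cap B(c,32r)$. These sets are disjoint for distinct centers of one scale. As $c$ is heavy, $w_r(W(c))>e^\lambda4^{-\ell}\lambda^{-4}$.

Let $m$ be the least integer in $[1,L]$ with $D_{\ell-m}(c)>500r$, and let $m=L+1$ if there is none. If $m>1$, then $\omega_\ell(c)\le500r/(m-1)^2$. So in all cases $\lambda\ge4(m-1)$, which makes $\lambda^6e^{-\lambda}4^m$ bounded. Hence
$$\lambda^2r=O\big(4^{\ell-m}\,r\,w_r(W(c))\big).\tag{7}$$

*Case 1: $m\le L$.* Put $i=\ell-m$. If $y\in W(c)$ and $z\in B(y,3r)$, then $d(z,c)\le35r$. So $d(z,S)\le101r$ and $D_i(z)>465r$, which means that $z\in U_i$. By (7) and (4), all centers with this value of $i$ cost $O(4^i\mu(U_i))$. Now apply (2).

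*Case 2: $m=L+1$.* Put $n=j-L$, so that $\ell-m<n$. If $W(c)$ contains a waypoint of level at most $n$, charge the overhead $O(L^2r)$ to that waypoint. By (3), these charges total $O(L^62^n)$. For the remaining centers, (7) and (3) give a total of
$$O\Big(4^n\sum_{i>n}4^{-i}L^42^i\Big)=O(L^42^n).\qquad\square$$

**Lemma 4.8.** *The union of all pieces of kind (C) has expected length $O(L\cdot\mathrm{St}(S)+2^{j-L})$.*

*Proof.* Suppose $v\in S$ makes such a hop, of class $(r,\kappa)$ and with base $b$. Then $d(b,v)\le r_b/2\le r/\kappa$ and $D_j(v)\le r/\kappa$. So $\ell(b,r)\le j$. Put $n=j-c_0L$, where $c_0$ is a large absolute integer constant.

*Case 1: $\ell(b,r)\le n$.* The base is within $6r$ of a waypoint $y\in W_r$ of at least its weight. This forces $2^{\ell(y,r)}\le(200L)^22^n$. Apply Corollary 4.5 to $B(y,6r)$ for each such $y$ and each $\kappa$, and sum using (3). The expected total length is $e^{O(L)}2^n$. For a large enough $c_0$, this is $O(2^{j-L})$.

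*Case 2: $n<\ell(b,r)\le j$.* Fix the class and put $t=r/\kappa\le r/16$. The base belongs to the set
$$X=\{b\text{ busy at scale }r:\ n<\ell(b,r)\le j,\ \ \kappa\le16\lambda(b,r),\ \ d(b,S)\le t\},$$
which is not random. Let $X'$ be a maximal subset of $X$ with pairwise distances greater than $4t$. Then $X$ is covered by $|X'|$ sets of diameter at most $8t$. By Corollary 4.5, the hops in question have expected total length $O(r|X'|)$.

Let $T$ be the optimal tree of $S$. View its edges as line segments, and extend $d$ and $D_i$ to their points. For $z\in T$ define
$$\Phi_r(z)=\sum_{\substack{n-L<i<j\\ D_i(z)>r/2}}\sqrt{r/D_i(z)}.$$
When we sum over the scales, each index $i$ contributes a bounded geometric series. So $\sum_r\Phi_r(z)=O(L)$.

Let $b\in X'$. The tree passes within $t$ of $b$ and reaches $o$, so it has length at least $t$ within distance $2t$ of $b$. These parts of $T$ are disjoint for different members of $X'$.

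Let $z$ lie in the part belonging to $b$. Let $\ell=\ell(b,r)$, and let $m$ attain the minimum in $\omega_\ell(b)$. For $i<\ell$ we have $D_i(b)>r$, and hence $r/2<D_i(z)\le2D_i(b)$. Therefore
$$\kappa\le3200\,m\sqrt{\frac r{D_{\ell-m}(b)}}\le3200\sum_{i=\ell-m}^{\ell-1}\sqrt{\frac r{D_i(b)}}\le5000\,\Phi_r(z).$$
It follows that
$$r|X'|=\kappa t|X'|\le\kappa\cdot\mathrm{length}\{z\in T:\kappa\le5000\,\Phi_r(z)\}.$$
The sum over the powers of two $\kappa$ is $O(\int_T\Phi_r)$. The further sum over $r$ is $O(L\cdot\mathrm{St}(S))$. □

Since $L^62^{-L}=O(2^{-L/2})$, Lemmas 4.6–4.8 prove Theorem 4.1.

## 5. Layered routing for maybecast

In this section we give the cores of Section 3.2 to the routing algorithm. To handle infinite families efficiently, we allow a smaller family to stand in for the given one.

Let $\mathcal Q\subseteq[0,1]^V$ have breadth at most $k$, where $k\ge1$, and let $\gamma\ge1$. A rate vector $p\in[0,1]^V$ is *$\gamma$-covered* by $\mathcal Q$ if, for each client $v$ with $p_v\ge1/(2N)$, some $q\in\mathcal Q$ has $q\le p$ and $p_v\le\gamma q_v$. Below, $\varepsilon>0$ is a small absolute constant.

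> **ALGORITHM FOR A FAMILY**
>
> 1. For each $i$, let $u^i$ be the coordinatewise supremum of $\{q\in\mathcal Q:Z(q)\le\varepsilon2^i/(\gamma k)\}$.
> 2. Let $C_i=H(g_{\gamma u^i})$.
> 3. Run the Routing Algorithm with $L=\lceil2\log_2(2\gamma k)\rceil$.

### 5.1. Performance of the algorithm

**Theorem 5.1.** *The algorithm has ratio $O(\log(2\gamma k))$ on the vectors that are $\gamma$-covered by $\mathcal Q$. It runs in polynomial time if $\mathcal Q$ is an explicit list.*

*Proof.* By (1) and Lemma 3.3, a small enough $\varepsilon$ ensures $\mathrm{mst}(C_i)<2^i$. So Theorem 4.1 applies.

Let $p\ne0$ be covered. Every $q\le p$ has $Z(q)=O(\mathrm{OPT}(p))$. So there is a $j$ with $2^j=O(\gamma k\,\mathrm{OPT}(p))$ for which Step 1 admits all $q\in\mathcal Q$ with $q\le p$.

Write $p=p'+p''$, where $p'$ keeps the entries that are at least $1/(2N)$. Then $p'\le\gamma u^j$, so $d(v,C_j)\le4g_{p'}(v)$. Also $p''(V)<1/2$, so $d(v,C_j)\le d(v,o)=g_{p''}(v)$. By Lemma 3.2,
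$$\mathbb E\sum_{v\in S}d(v,C_j)\le16\,\mathrm{OPT}(p')+4\,\mathrm{OPT}(p'')\le20\,\mathrm{OPT}(p).$$
Finally, $2^{j-L/2}=O(\mathrm{OPT}(p))$. Averaging Theorem 4.1 over $S$ gives the ratio.

The breadth need not be known. The proof used it only to ensure $\mathrm{mst}(C_i)<2^i$, so we can double a guess for $k$ until these inequalities hold. For an explicit list only polynomially many indices need to be checked, since outside that range Step 1 admits either no nonzero vector or all of them. □

Truncate a given family at $1$, and take it as $\mathcal Q$ with $\gamma=1$. This gives our main result.

**Corollary 5.2.** *On every network, every family of breadth $k\ge1$ admits a random path system of ratio $O(\log(1+k))$. Consequently, for every family $\mathcal A$ of breadth $k$, the optimal ratio on $M\mathcal A$, in the worst case over networks and nonnegative matrices $M$, is $\Theta(\log(1+k))$.*

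The second statement uses Theorem 2.2 and the fact that $M\mathcal A$ has breadth at most $k$. The upper bound applies in particular to all the nonnegative vectors of any $k$-dimensional subspace.

### 5.2. Three kinds of partial knowledge

**Corollary 5.3.** *The following ratios are achievable in randomized polynomial time. Each is optimal in the worst case as a function of its parameter.*

1. *$O(\log\log N)$ for the vectors with $p_1\ge\dots\ge p_N$, where $N\ge4$.*
2. *$O(\log k)$ for the nonnegative combinations of $k\ge2$ given rate vectors $a^1,\dots,a^k$.*
3. *$O(\log K)$ for the vectors with $\theta a\le p\le K\theta a$ for some $\theta>0$, where $a$ and $K\ge2$ are given.*

*Proof.* We apply Theorem 5.1 to the vectors truncated at $1$.

For part 1, let $\mathcal Q$ consist of the vectors that equal $2^{-s}$ on a prefix of the clients and vanish elsewhere, for integers $0\le s\le\log_2(4N)$. This is a union of $O(\log N)$ chains, and it $2$-covers the family.

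For part 2, use the $k$ chains $\{\min\{1,2^sa^i\}:s\in\mathbb Z\}$ with $\gamma=2k$. To cover a client, take the term of the combination that is largest there and round its coefficient down to a power of two. For part 3, use the single chain $\{\min\{1,2^sa\}:s\in\mathbb Z\}$ with $\gamma=2K$. In both parts only polynomially many exponents matter: very small ones are never needed, and very large ones all give the same vector.

The lower bound for part 1 is Theorem 2.3. For part 2, take the deepest diamond graph with $4^h\le k$, give each client its own unit vector, and use the indicator vectors of the paths $P_\beta$. For part 3, take the deepest one with $4^h\le K$, let $a$ be constant, and use rate $1$ on $P_\beta$ and $1/K$ elsewhere. In both cases $\mathrm{OPT}\le2$, and Lemma 2.1 applies. □

### 5.3. Concave costs

Now read $p_v$ as a demand that $v$ sends along its path, and let an edge carrying flow $x$ cost $l_ef(x)$.

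**Corollary 5.4.** *Let $\mathcal P$ be closed under positive scaling, and let a random path system have ratio $\alpha$ on it. For every $p\in\mathcal P$ and every nondecreasing concave $f$ with $f(0)=0$, the expected cost of the system is $O(\alpha)$ times that of the best path system for $p$ and $f$.*

*Proof.* Flows take finitely many values. On these values, $f$ agrees with a nonnegative combination of functions $\min\{1,\theta x\}$, as in [8]. So it suffices to compare our system with an arbitrary one under a single such function.

Under the rates $\theta p$, an edge with flow $x$ is used with probability between $(1-1/e)\min\{1,\theta x\}$ and $\min\{1,\theta x\}$ [15, Lemma 3.1]. So our expected cost is at most $\frac e{e-1}\alpha\,\mathrm{OPT}(\theta p)$, while every path system costs at least $\mathrm{OPT}(\theta p)$. □

## 6. Conclusion

In the worst case, the cost of not knowing the activation probabilities is the logarithm of the breadth of the remaining possibilities. Our constants are large, and we have not tried to reduce them.

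For the multiples of one vector, Goel and Post [8] obtain a single deterministic tree. Our paths are random, and two of them may meet and then separate. We do not know whether a deterministic path system, or a routing tree in $G$, can achieve a ratio polylogarithmic in the breadth.
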